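# Clock Resets and Long-horizon Prediction in Factored Semi-Markov Processes: A Threshold at Gamma Shape Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factored semi-Markov process, a transition of one variable resets the clocks of the variables that depend on it. We ask how much memory this rule creates by itself, when the time model ignores the values of all variables. For Gamma time models and symmetric dependencies, we show that the answer changes sharply at shape $a=2$. If $a\le 2$, the clocks of every network with $k$ variables forget their initial condition in time $O(\log k)$, whatever the degrees. Monte Carlo prediction of future transitions then needs a number of simulation steps that does not depend on the horizon $T$. For every $a>2$, some bounded-degree networks remember their initial clocks for a time exponential in $k$. Moreover, unless NP = RP, no algorithm gives additive $\epsilon\delta$ predictions on all networks in time polynomial in $k$, $1/\epsilon$ and $\log T$.

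## 1 Introduction

Continuous time Bayesian networks [11] describe a large Markov process through local transition rates. Hauskrecht [7] extended them to general time densities, with the Gamma family as the main example. In his model every variable has a clock, which is reset whenever the variable or one of its conditioning variables changes. (In the later model of [3], a variable resets only its own clock.) He showed that Monte Carlo (MC) prediction at time $T$ can use trajectories truncated at a length linear in $T$. He analyzed two dependency structures, the fully independent and the fully dependent one.

The reset rule has a side effect. A dependency changes the process even if no transition probability or time density makes use of it. This raises a question: **can resets alone store information, or can a simulation safely ignore the distant past?** With exponential times, resets have no effect. With one common time density, both structures of [7] reduce to renewal processes. The question therefore concerns the graphs between these two.

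We answer it for every Gamma shape $a$ on symmetric graphs. For $a\le2$, the horizon can be cut to $O(\log(k/\epsilon))$ on every graph. For $a>2$, resets can produce exponentially long memory, and long-horizon prediction is NP-hard. Thus the Erlang models with two and three stages lie on opposite sides of a computational threshold. The result has the form of the hard-core threshold of Weitz [14] and Sly [13], with the shape of a time density as the parameter.

The closest earlier work concerns inhibitory neural networks. Cottrell [2] found pattern formation when a spike adds a large enough delay to its neighbors. Goncalves [4] obtained perfect simulation for a related model when the spiking rate is bounded below and does not vary too much. Such a condition fails here for all $a>1$, since the rate vanishes after a reset. Perthame, Rieutord and Salort [12] proved convergence without a weak-interaction assumption for a single mean-field population. Our positive result needs neither weak interaction nor a mean-field limit. Its proof compares two trajectories through their jump rates, as in [9], and is close in spirit to the coupling for mutually killing particles in [1]. The new step is an exact cancellation along every edge.

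We first describe the model and the Gamma hazard rate. We then prove exponential forgetting and derive an MC algorithm from it. Finally, we prove long memory and hardness above the threshold.

## 2 Factored Semi-Markov Process with Resets

Consider variables $S_1,\dots,S_k$ with conditioning sets $C(S_i)$. We assume:

- **Symmetry.** $S_j\in C(S_i)$ exactly when $S_i\in C(S_j)$. The dependencies thus form an undirected graph. We write $i\sim j$ if $i$ and $j$ are equal or adjacent.
- **A common time model.** Every transition changes the value of its variable and has time density $t^{a-1}e^{-t}/\Gamma(a)$. Other Gamma scales only change the unit of time.

The probabilities $P(s_i'|s_i,c(S_i))$ of the new values are arbitrary. We say that a variable *fires* when it makes a transition. Throughout, $\gamma=a-1$, and $c,C$ are positive constants that depend only on $a$ and may change from line to line.

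### 2.1 Gamma Hazard Rates

The hazard rate $h$ is the density divided by the survival function. If $X$ is exponential with mean one, then
$$\frac1{h(t)}=E\,(1+X/t)^{\gamma}.\tag{1}$$

**Lemma 1**

1. *If $a\le1$, then $h$ is nonincreasing and $h(\infty)=1$.*
2. *If $a>1$, then $h$ increases from $0$ to $1$, $\;th'(t)\le\gamma h(t)$, and $h(t)\ge h(1)t^\gamma$ for $t\le1$. If $a\ge2$, then also $h(t)\le t^\gamma$.*
3. *If $1<a\le2$ and $0<x\le y$, then*
$$h(x)\ge\frac{x}{1+x},\qquad h'(x)-h'(y)\ge\frac{h(y)-h(x)}{x+2}.$$

**Proof.** Monotonicity and the limits follow from (1). For $a>1$, the ratio $h(t)/t^\gamma=1/E(t+X)^\gamma$ decreases from $1/\Gamma(a)$, which gives the rest of part 2.

Let $0<\gamma\le1$. By (1), $1/h(x)\le1+1/x$. Put $g(t)=(t/(t+X))^\gamma$, so that $h=1/E(1/g)$ and $h'=h^2E(g'/g^2)$. Differentiating again and using $[E(g'/g^2)]^2\le E(1/g)E(g'^2/g^3)$ gives $h''\le h^2E(g''/g^2)$. Also,
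$$-\frac{g''}{g'}=\frac{1-\gamma}{t}+\frac{1+\gamma}{t+X}\ge\frac2{t+X}.$$
Hence $-h''/h'\ge 2E^*[1/(t+X)]$, where $E^*$ weights the law of $X$ by $g'/g^2$. The weighted density is proportional to $se^{-s}(t+s)^{\gamma-1}$. Its last factor is nonincreasing, so $E^*X\le2$. Jensen's inequality gives $-h''/h'\ge2/(t+2)$, so $(t+2)^2h'(t)$ is nonincreasing. With $\rho=(x+2)/(y+2)$, we obtain
$$h(y)-h(x)\le h'(x)(x+2)(1-\rho),\qquad h'(x)-h'(y)\ge h'(x)(1-\rho^2).$$
Since $1-\rho^2\ge1-\rho$, part 3 follows. ■

### 2.2 The Clock Process

The *age* $A_i(t)$ is the time since the last reset of variable $i$. The ages form a Markov process. They grow at unit speed, variable $j$ fires at rate $h(A_j)$, and this sets $A_i=0$ for all $i\sim j$. We write $\mathcal L$ for the generator of this process or of a coupled pair of copies.

We use the standard Poisson construction. Each variable has an independent unit-intensity Poisson process of *points* $(t,z)\in(0,\infty)^2$. Variable $i$ fires at its point $(t,z)$ if $z\le h(A_i(t-))$. When $a>1$ we discard the points with $z>1$, so each variable receives points at rate one.

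For $s\le1$ and any $x\ge0$, we have $\int_x^{x+s}h\le Cs^{\min(1,a)}$. So from any ages,
$$P(\text{no transition in the next } s_* \text{ time units})\ge\tfrac12,\qquad s_*=c\,k^{-\max(1,1/a)}.\tag{2}$$
In particular, a bounded time interval contains finitely many transitions.

## 3 MC Algorithms for Long-horizon Predictions

The *schedule* of a trajectory records which variables fire and when. An *activity prediction* is the probability of an event determined by the schedule in $(T,T+1]$, when all clocks start at zero. The basic example is the probability that $S_i$ makes a transition in this interval.

Let $\Delta(t)$ be the supremum, over pairs of initial age vectors, of the total variation distance between the laws of the schedule after time $t$.

### 3.1 Exponential Forgetting for $a\le2$

**Theorem 1** *For $0<a\le2$ and every symmetric graph on $k$ variables,*
$$\Delta(t)\le9k\,e^{-t/6}.$$
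*Suppose in addition that $a>1$, and that two copies use the same points and start from ages that differ in $r$ coordinates. Then the expected number of transitions after time $t$ that occur in only one copy is at most $9re^{-t/6}$.*

For $1<a\le 2$, one extra reset of one clock therefore changes at most nine transitions in expectation over the entire future, on any graph.

**Proof.** **Case $1<a\le2$.** Run copies $A,A'$ with the same points, and define
$$x_i=\min(A_i,A_i'),\qquad H_i=\max(h(A_i),h(A_i')),\qquad D_i=|h(A_i)-h(A_i')|.$$
Let $\varphi(x)=1+\min(x,2)/4$ and $V=\sum_i\varphi(x_i)D_i$. We show that $\mathcal LV\le-V/6$.

Fix an ordered pair $i\sim j$. At rate $H_j$, variable $j$ fires in at least one copy, and the term $\varphi(x_i)D_i$ is replaced by a new one. The new term is zero if $j$ fires in both copies. If $j$ fires in just one copy, which happens at rate $D_j$, the new term is at most $\varphi(0)H_i=H_i$. So jumps contribute at most
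$$\sum_{i\sim j}\big[D_jH_i-\varphi(x_i)D_iH_j\big]$$
to $\mathcal LV$. By symmetry, $\sum_{i\sim j}D_jH_i=\sum_{i\sim j}D_iH_j$. The displayed sum therefore equals
$$-\sum_i(\varphi(x_i)-1)D_i\sum_{j\sim i}H_j\;\le\;-\sum_i(\varphi(x_i)-1)D_i\,h(x_i).$$

Between jumps, Lemma 1 gives $dD_i/dt\le-D_i/(x_i+2)$. Thus $\mathcal LV+V/6\le\sum_iD_i\,b(x_i)$, where
$$b(x)=\varphi'(x)-\frac{\varphi(x)}{x+2}-(\varphi(x)-1)\frac{x}{1+x}+\frac{\varphi(x)}6 .$$
For $x>2$ we have $b(x)\le-\frac13+\frac14<0$. For $x<2$,
$$b(x)=-\frac1{2(x+2)}-\frac{x^2}{4(1+x)}+\frac{4+x}{24}\le-\frac14+\frac x8-\frac{x^2}{12}+\frac{4+x}{24}=-\frac{(1-x)^2}{12}.$$

The jump rates are bounded, and $V$ is bounded and absolutely continuous between jumps. Dynkin's formula gives $EV(t)\le\frac32re^{-t/6}$. Unmatched transitions occur at rate $\sum_iD_i\le V$. Integrating over $(t,\infty)$ proves the second claim, and the coupling inequality gives the first.

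**Case $a\le1$.** Here the process is additive in the sense of Harris [6]. Using the same points, let $A^0$ start from zero ages and $A^\infty$ from infinite ages. Since $h$ is nonincreasing, every other copy stays between these two. Let $B$ start from zero ages and use only the points with $z>1$. Since $h(\min(x,y))=\max(h(x),h(y))$ and $h\ge1$, induction over transitions gives $A^0=\min(A^\infty,B)$.

Fix $i_0=i$ and $t_0=t$. Let $t_{l+1}$ be the time of the last reset of $i_l$ in $B$ before $t_l$, and let $i_{l+1}$ be the variable that caused it. If there is no such reset, put $t_{l+1}=0$ and stop. The intervals $(t_{l+1},t_l)$ have total length $t$ and are determined by the points with $z>1$. So with probability $1-e^{-t}$, some $i_l$ has a point with $z\le1$ in its interval.

That point fires in $A^\infty$, which gives $A^\infty_{i_l}(t_l-)\le B_{i_l}(t_l-)$. If $l\ge1$, the transition of $B$ at $t_l$ then occurs in $A^\infty$ too, and the same inequality holds for $l-1$. Descending to $l=0$ gives $A_i^\infty(t)=A_i^0(t)$. A union bound over $i$ yields $\Delta(t)\le ke^{-t}$. ■

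### 3.2 Horizon-truncated MC Algorithm

Theorem 1 lets us truncate the horizon as well as the number of steps. Let $T_0=\min\{T,\,6\ln(27k/\epsilon)\}$.

- **Simulate** $M$ independent trajectories to time $T_0+1$. As in [7], stop each after at most $N$ transitions and score unfinished runs arbitrarily.
- **Return** the frequency of the queried event, shifted to $(T_0,T_0+1]$.

**Theorem 2** *For $a\le2$, every symmetric graph and every $T$, the algorithm has error at most $\epsilon$ with probability at least $1-\delta$, for*
$$M=\left\lceil\frac{9}{2\epsilon^2}\ln\frac2\delta\right\rceil\qquad\text{and}\qquad N=O\!\left(k^{\max(1,1/a)}\log\frac{2k}\epsilon\right).$$

**Proof.** Condition on the ages at time $T-T_0$. By Theorem 1, the shift changes the probability by at most $\epsilon/3$. By (2) and Hoeffding's inequality [8], the first $N$ transitions take time at least $Ns_*/4$, except with probability $e^{-N/8}$. So any $N>\max\{4(T_0+1)/s_*,\,8\ln(3/\epsilon)\}$ adds a bias of at most $\epsilon/3$. Hoeffding's inequality bounds the sampling error by $\epsilon/3$ with probability $1-\delta$. ■

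### 3.3 Long Memory for $a>2$

From now on $\gamma>1$. The following rough count motivates the construction. A variable with $d$ active neighbors has age about $1/d$ and fires at rate about $d^{-\gamma}$. A group of $d$ such suppressed variables disturbs a common neighbor at rate about $d^{1-\gamma}$, which tends to zero exactly when $a>2$. We make this rigorous with an exponential drift argument in the style of Hajek [5].

Take a $d$-regular bipartite graph with sides $U,W_0$ of size $n$, whose biadjacency matrix has second singular value at most $2\sqrt d$. Replace $W_0$ by $R$ copies, each joined to $U$ in the same way, and call their union $W$. Further variables may be joined to $W$ and to each other, but not to $U$. Suppose that
$$0<\tau\le\frac1{1000R},\qquad K=\frac{32}{h(\tau)},\qquad d\ge\max\Big\{\frac K\tau,\,(K\gamma)^{\gamma/(\gamma-1)}\Big\}.\tag{3}$$
Put $\theta=1/(KRd)$ and
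$$\Psi=\sum_{u\in U}e^{-A_u/\tau}+K\sum_{w\in W}h(A_w).$$
If $\Psi\le n/6$, at most $en/6<n/2$ variables of $U$ have age below $\tau$. In that case
$$\sum_{u\in U}h(A_u)\ge\frac{nh(\tau)}2,\qquad\sum_{w\in W}h(A_w)\le\frac{nh(\tau)}{192}.\tag{4}$$

**Lemma 2** *If $\Psi(0)\le n/12$, then $\Psi$ exceeds $n/6$ by time $T$ with probability at most $(1+nT)e^{-\theta n/12}$.*

**Proof.** First, $Kh'\le dh+1$. For $t\ge K\gamma/d$ this follows from $th'\le\gamma h$. For smaller $t$, we have $Kh'(t)\le K\gamma t^{\gamma-1}\le1$ by (3). Since also $K/\tau\le d$, between jumps
$$\frac{d\Psi}{dt}\le-\frac\Psi\tau+\sum_{w\in W}\big(2d\,h(A_w)+1\big).$$

When $u\in U$ fires, $\theta\Psi$ increases by at most $\theta-y$, where $y=\theta K\sum_{w\in W,\,w\sim u}h(A_w)\le1$. Here $e^{\theta-y}-1\le2\theta-y/2$. When $w\in W$ fires, $\Psi$ increases by at most $d$, and $e^{\theta d}-1\le2\theta d$. Other transitions cannot increase $\Psi$. With $\Lambda_w=\sum_{u\in U,\,u\sim w}h(A_u)$, we obtain
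$$\mathcal Le^{\theta\Psi}\le\theta e^{\theta\Psi}\Big[-\frac\Psi\tau+2n+Rn+\sum_{w\in W}h(A_w)\Big(4d-\frac{K\Lambda_w}2\Big)\Big].\tag{5}$$

Suppose $\Psi\le n/6$, so that $O=\{u\in U:A_u\ge\tau\}$ has at least $n/2$ elements. Let $d_w$ count the neighbors of $w$ in $O$. The singular value bound gives
$$\sum_{w\in W_0}\big(d_w-d|O|/n\big)^2\le4d\,|O|\,(1-|O|/n)\le dn .$$
Hence at most $16Rn/d$ members of $W$ have $d_w<d/4$. All others satisfy $K\Lambda_w/2\ge4d$. The bracket in (5) is therefore at most $67Rn-\Psi/\tau$, which is negative when $\Psi\ge n/12$.

As $67\theta R\le1$, we get $\mathcal Le^{\theta\Psi}\le ne^{\theta n/12}$ whenever $\Psi\le n/6$. Dynkin's formula, stopped when $\Psi$ first exceeds $n/6$, shows that the required probability $p$ satisfies $pe^{\theta n/6}\le(1+nT)e^{\theta n/12}$. ■

**Theorem 3** *For every $a>2$ there are a degree $d$, a constant $c>0$, and $d$-regular graphs with $k\to\infty$ on which $\Delta(e^{ck})\to1$.*

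**Proof.** Take $R=1$, $\tau=1/1000$ and a fixed $d$ satisfying (3). For every $d\ge3$ there are arbitrarily large $d$-regular bipartite graphs with second singular value at most $2\sqrt{d-1}$ [10].

Start with age $1$ on $U$ and age $0$ on $W$, and let $t=e^{\theta n/24}$. By Lemma 2, with probability tending to one, (4) holds throughout $[0,t+1]$. Consider the number of transitions of $U$ minus that of $W$ in $(t,t+1]$. It differs from the integral of the corresponding difference of rates by a martingale increment of variance at most $2n$. By (4) and Chebyshev's inequality, it is positive with probability tending to one. Exchanging the initial ages of the two sides makes it negative with probability tending to one. ■

### 3.4 Hardness of Prediction for $a>2$

Theorem 3 shows that the forgetting bound fails above shape two. We now show that no other method can replace it, even when all clocks start at zero.

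**Theorem 4** *Fix $a>2$. Suppose that a randomized algorithm, given a symmetric graph, a variable $S_i$ and a horizon $T$, gives an additive $\epsilon\delta$ estimate of the probability that $S_i$ fires in $(T,T+1]$. If its running time is polynomial in $k$, $\log T$, $1/\epsilon$ and $\log(1/\delta)$, then* NP = RP.

**Proof.** We reduce from 3SAT. The network tries truth assignments at random, and a satisfying assignment releases $U$ into the long-lived state of Lemma 2.

**Construction.** Let the formula have $m$ clauses and $v\le3m$ Boolean variables. By repeating clauses, we may assume that $m$ is large. Set
$$R=m^3,\qquad\tau=R^{-2},\qquad T=2^{\lceil m^{3/2}\rceil}.$$
Choose a prime $q\in[m^\beta,2m^\beta]$, where the integer $\beta$ depends only on $a$. Let $U$ and $W_0$ be the points and lines of the projective plane of order $q$, joined by incidence. Then $d=q+1$, $n=q^2+q+1$, and the second singular value is $\sqrt q$. Since $K=O(m^{6\gamma})$, a large enough $\beta$ ensures (3) and
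$$KR/d=o(1),\qquad\theta n/12\ge m^2,\qquad h(\tau)^2/32\ge5d^{-1/2}.\tag{6}$$

Assign $m^2$ of the $R$ copies of $W_0$ to each clause. Let $Q=Rnd$. For each literal $\ell$, add a set $Z_\ell$ of $2Q$ variables, and join every member of $Z_\ell$ to every member of $Z_{\neg\ell}$. For each $w\in W$ and each literal $\ell$ of its clause, join $w$ to $d$ members of $Z_\ell$, using no member twice. At least $Q$ members of each $Z_\ell$ have no neighbor in $W$, and we call them *free*. The size $k$ is polynomial in $m$.

Let $p_u$ be the probability that $u$ fires in $(T,T+1]$. We prove that $\max_{u\in U}p_u\le2d^{-1/2}$ if the formula is unsatisfiable, and that $\max_{u\in U}p_u\ge5d^{-1/2}$ otherwise. Estimates with $\epsilon=d^{-1/2}$ and $\delta=1/(3n)$ then decide 3SAT. This gives NP ⊆ BPP, and hence NP = RP.

**Unsatisfiable formulas.** Define $\sigma$ by $(2\sigma)^a=1/(5d)$, and divide time into slots of length $\sigma$. Call a Poisson point *low* if $z\le h(2\sigma)$. Call it *strong* if it lies in the second half of its slot and $z\le h(\sigma/2)$. In one slot, a variable has a low point with probability at most $1/(10d)$ and a strong point with probability at least $c/d$. A variable of age at most $2\sigma$ can fire only at low points. A variable not yet reset in the current slot must fire at a strong point.

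Call a slot *regular* if both of the following hold:

1. Every $Z_\ell$ has a free member with a strong point.
2. For every $u\in U$ and every clause, some neighbor $w$ of $u$ assigned to that clause has a strong point, and no neighbor of $w$ other than $u$ has a low point.

Condition 1 fails with probability at most $2ve^{-cQ/d}$. For condition 2, fix $u$ and a clause. The $d$ lines through $u$ are disjoint apart from $u$. Independently, each has no low point at its other members with probability at least $9/10$. So at least $d/2$ lines have this property, except with probability $e^{-cd}$.

These lines have at least $m^2d/2$ copies assigned to the clause. Independently, each copy has a strong point and no low point at its at most $3d$ literal neighbors with probability at least $c/d$. Thus condition 2 fails with probability at most $nm(e^{-cd}+e^{-cm^2})$. Only $e^{O(m^{3/2})}$ slots meet $[0,T+1]$, so all of them are regular with probability at least $1-d^{-1/2}$.

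On this event, we claim that every $u\in U$ is reset in every slot. We use induction over slots. By the induction hypothesis, or by the initial condition, all ages in $U$ are at most $2\sigma$ during the current slot.

Condition 1 forced a transition in each $Z_\ell\cup Z_{\neg\ell}$ during the previous slot, and that transition reset one whole side. All ages on this side are at most $2\sigma$ during the current slot. (In the first slot this holds for both sides.) Choose one such side for each Boolean variable and declare its literal false. Some clause then has only false literals.

Given $u$, take $w$ from condition 2 for this clause. All neighbors of $w$ other than $u$ have age at most $2\sigma$ and no low point, so none of them fires. Either $u$ or $w$ fires before the strong point of $w$, or $w$ fires at that point. In each case $u$ is reset, which proves the claim.

On this event, then, $u$ fires only at low points. Since $\gamma/a>1/2$,
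$$p_u\le h(2\sigma)+d^{-1/2}\le(5d)^{-\gamma/a}+d^{-1/2}\le2d^{-1/2}.$$

**Satisfiable formulas.** Fix a satisfying assignment, and call each $Z_\ell$ true or false accordingly. We show that, from any ages,
$$P(\Psi\le n/12\text{ at some time in }[0,2])\ge k^{-Cm}.\tag{7}$$

*Step 1: selecting the assignment.* Let $\eta=1/k$, and choose one free member of each true set. Require that the network has exactly $v$ points in $(0,\eta]$, one at each chosen member, with time in $(\eta/2,\eta]$ and $z\le h(\eta/2)$. This has probability $e^{-1}[(\eta/2)h(\eta/2)]^v\ge k^{-Cm}$. The chosen members are pairwise nonadjacent, so they all fire. All ages in false sets are then at most $\eta$. We measure time from the end of this interval.

*Step 2: silencing the false sets.* Define an auxiliary process on $[0,1]$ by deleting all points of the false sets. The ages of their members are still tracked. In this process let
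$$\Xi=\int_0^1\sum_{j\text{ in a false set}}h(A_j(t))\,dt .$$
Given the auxiliary process, the true process coincides with it with probability $e^{-\Xi}$. It suffices to prove, for the auxiliary process,
$$E\,\Xi\le Cm,\qquad E\,\Psi(1)\le n/48.\tag{8}$$
Indeed, Markov's inequality then gives both $\Xi\le4Cm$ and $\Psi(1)\le n/12$ with probability at least $1/2$, and (7) follows.

*Step 3: a suppression estimate.* Let $0<s\le\xi\le t\le1$. Call a variable *$(s,\xi)$-ready at $t$* if it has exactly one point in $(t-\xi,t]$, and this point has time in $(t-s/2,t]$ and $z\le h(\xi/2)$. This has probability at least $cs\xi^\gamma$, independently for different variables outside the false sets. A ready variable fires at its point if none of its neighbors fires in $(t-\xi,t]$. Define
$$G_L(\xi)=\int_0^1\gamma s^{\gamma-1}\exp\big(-cLs\max(s,\xi)^\gamma\big)\,ds .$$
Substituting $(s,\xi)=L^{-1/a}(x,y)$ gives
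$$\int_0^1G_L(\xi)\,d\xi\le\frac1L\int_0^\infty\!\!\int_0^\infty\gamma x^{\gamma-1}e^{-cx\max(x,y)^\gamma}dx\,dy\le\frac CL.\tag{9}$$
The last step holds because the inner integral is at most $C\min(1,y^{-\gamma^2})$ and $\gamma>1$.

*Step 4: bounding $\Xi$.* Let $Z_\ell$ be true. Let $Y(t)$ be the time since its last transition, capped at $t$. No neighbor of a free member of $Z_\ell$ fires. So if $Y(t)>s$, no free member is $(s,t)$-ready at $t$. Hence $E\,Y(t)^\gamma\le G_Q(t)$. Every member of $Z_{\neg\ell}$ has age at most $Y(t)+\eta$. Using (9) and $\eta^\gamma\le1/Q$,
$$E\,\Xi\le2Qv\cdot2^\gamma\,(C/Q+\eta^\gamma)\le Cm .$$

*Step 5: bounding $\Psi(1)$.* Fix $w\in W$ and $t\in[1/2,1]$. The variable $w$ has $d$ neighbors in a true set, and it is their only neighbor that can fire. Let $\xi$ be the time since the last Poisson point of $w$, capped at $1/2$. It is independent of the points of these $d$ variables.

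Suppose $A_w(t)>s$, where $s\le1/2$. Then $w$ does not fire in $(t-\max(s,\xi),t]$, and none of the $d$ neighbors fires in $(t-s,t]$. So none of them is $(s,\max(s,\xi))$-ready at $t$. Since $h(x)\le2^\gamma\min(x,1/2)^\gamma$, we get
$$E\,h(A_w(t))\le2^\gamma E\,G_d(\xi)\le2^\gamma\Big(\int_0^{1/2}G_d(y)\,dy+G_d(1/2)\Big)\le\frac Cd .$$
Here we used (9), the monotonicity of $G_d$, and the fact that $\xi$ has density at most one on $(0,1/2)$.

Each $u\in U$ has $Rd$ neighbors. Its expected reset rate during $[1/2,1]$ is therefore at most $CR$, including its own transitions. Now $e^{-A_u(1)/\tau}$ is at most $e^{-1/(2\tau)}$ plus the sum of $e^{-(1-t)/\tau}$ over its reset times $t\in(1/2,1]$. Thus
$$E\,\Psi(1)\le n\big(e^{-1/(2\tau)}+CR\tau+CKR/d\big)\le n/48$$
for large $m$. This proves (8), and hence (7).

*Step 6: reaching the horizon.* We have $k^{Cm}=e^{O(m\log m)}=o(T)$. By (7) and the Markov property, $\Psi\le n/12$ at some time before $T$ with probability tending to one. By Lemma 2 and (6), $\Psi$ then stays at most $n/6$ until time $T+1$, again with probability tending to one.

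So (4) holds throughout $(T,T+1]$ with probability at least $1/2$. For some $u\in U$, the number $J$ of its transitions in this interval therefore has $EJ\ge h(\tau)/4$. Since $J$ is at most a Poisson variable of mean one, $EJ^2\le2$. By the Cauchy–Schwarz inequality and (6),
$$p_u\ge\frac{(EJ)^2}{EJ^2}\ge\frac{h(\tau)^2}{32}\ge5d^{-1/2}.\qquad\blacksquare$$

## 4 Conclusions

Clock resets are an interaction in their own right, and the shape of the time density decides how much they can do. With a common Gamma model of shape at most two, every symmetric network forgets its clocks in logarithmic time, and activity prediction needs only short simulations. Above shape two, resets can sustain exponentially long memory and make prediction NP-hard, although no time density looks at the value of any variable.

Two questions remain. The proof for $a\le1$ does not use symmetry, but the cancellation for $1<a\le2$ does, and we do not know the threshold for directed graphs. Also, the hardness construction uses growing degrees. We do not know whether it can be carried out at bounded degree, as Theorem 3 is.
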